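# The full likelihood of smooth max-stable fields can be computed in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a max-stable field at $m$ sites is a sum over all partitions of the sites, and it is usually regarded as intractable when $m$ is large. We study it for the Schlather, extremal-$t$ and Brown–Resnick fields built from a Matérn field of smoothness $\nu$, observed at uniformly distributed sites in $[0,1]^d$. We first determine how many terms of the sum matter. If $\nu>d$, a bounded number of terms, which can be read from the data, carry almost all of the likelihood. If $\nu<d$, then $\exp(m^{1-\nu/d+o(1)})$ terms are necessary and sufficient. We then show that the likelihood can be tractable even when truncation fails. For $\nu>2d/(d+1)$, a randomized algorithm running in time polynomial in $m$ evaluates the full likelihood with arbitrarily small relative error, on data drawn from the model. It also simulates the partition given the maxima. The algorithm isolates small clusters of ambiguous sites and uses a screening inequality to turn the sum into log-concave integrals.

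## 1 Introduction

Annual maxima of rainfall, temperature or wind speed are recorded on dense networks of stations, and max-stable fields are the standard models for them. Such a field is the upper envelope of a Poisson family of storms. The records seldom say which maxima came from the same storm. The likelihood therefore contains one term for each partition of the $m$ stations.

Bienvenüe and Robert [4] expressed every term through one-dimensional integrals of the spectral distribution, but could sum the terms only up to $m=7$. With high-performance computing the limit is about 12 or 13 [5]. For larger networks, [4] proposed a composite likelihood on small groups of sites, as an alternative to the pairwise likelihood [20]. They tested it on the Schlather model with Matérn correlation and uniformly distributed sites, and found that the gain depends strongly on the smoothness. If the partition is observed, only one term is needed [24].

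Later work treats the partition as a latent variable. The Gibbs sampler of [10] underlies Bayesian inference [8] and a stochastic EM algorithm [14], and there are variational [1] and Vecchia [15] approximations. To our knowledge, none of these methods is known to reach a prescribed accuracy at a cost polynomial in $m$. Exact recursions exist for the logistic and nested logistic distributions [22], [25], but they rely on symmetries that spatial models lack. It is suggested in [14] that only a few partitions may be compatible with the data. The storm tessellation is studied in [11], and composite likelihoods on dense networks in [6].

In this paper we keep the sampling design of [4] and let $m$ grow. We prove that the suggestion of [14] is correct when the smoothness $\nu$ exceeds the dimension $d$ and false when $\nu<d$. Our main result is a polynomial-time algorithm for the full likelihood when $\nu>2d/(d+1)$. In the plane the results are as follows.

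| Smoothness | Terms needed | Polynomial-time algorithm |
|---|---|---|
| $\nu>2$ | bounded | yes |
| $\nu=2$ | at most $\exp(m^{o(1)})$ | yes |
| $4/3<\nu<2$ | $\exp(m^{1-\nu/2+o(1)})$ | yes |
| $\nu\le 4/3$ | $\exp(m^{1-\nu/2+o(1)})$ | open |

Several tools come from other subjects. Locating a kink by extrapolation from both sides goes back to Harten [13]. Our screening inequality is in the spirit of Stein [23], and its proof combines sampling inequalities [18] with the IMS localization of Schrödinger operators [7]. The idea that a weakly coupled spin system becomes log-concave once a Gaussian component is split off is due to Bauerschmidt and Bodineau [3]. The resulting integrals are computed by the method of Lovász and Vempala [17].

Section 2 describes the models and counts the terms that matter. Section 3 gives the algorithm and its consequence for Bayesian inference. Section 4 discusses the scope of the results. All proofs are in the appendix.

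## 2 Density functions of Matérn max-stable fields

### 2.1 Models

Let $T=[0,1]^d$. Let $G$ be a centered stationary Gaussian field with spectral density proportional to $(\lambda^2+|\omega|^2)^{-s}$, where $\lambda,\nu>0$ and $s=\nu+d/2$. Let $G_1,G_2,\ldots$ be independent copies of $G$. Let the *magnitudes* $t_1>t_2>\cdots$ form an independent Poisson process on $\mathbb R$ with intensity $\varrho(t)=\varrho_0e^{-\alpha t}$, $\alpha>0$. The *storms* are
$$X_i=e^{t_i}G_i\quad\text{(Gaussian model)}\qquad\text{or}\qquad X_i=t_i+G_i\quad\text{(log-normal model)},$$
and $Y=\max_iX_i$.

In the Gaussian model, $Y^\alpha$ is the extremal-$t$ field [19], and $\alpha=1$ gives the Schlather field [21]. In the log-normal model, $e^{\alpha Y}$ is the Brown–Resnick field [16] with Matérn variogram. Marginal transformations only contribute an explicit Jacobian, so we work with $Y$.

The sites $x_1,x_2,\ldots$ are independent, uniform on $T$, and independent of the storms. We observe the first $m$ sites and $\mathbf Y=(Y(x_j))_{j\le m}$. Densities are conditional on the sites, while $\Pr$ and $\mathbb E$ also average over them. Let $\Sigma$ be the covariance matrix of $(G(x_j))_{j\le m}$. Let $p_t$ be the density at the sites of a storm of magnitude $t$, and $p_{t,A}$ its marginal on $A\subset\{1,\ldots,m\}$.

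Storm $i$ *wins* at $x$ if $X_i(x)=Y(x)$. Grouping the sites by winner gives a random element $\mathbf R_m$ of the set $\Pi_m$ of partitions. Put
$$V(\mathbf y)=\frac{\varrho_0}{\alpha}\,\mathbb E_G\max_j\Big(\frac{G(x_j)^+}{y_j}\Big)^{\alpha}\qquad\text{or}\qquad V(\mathbf y)=\frac{\varrho_0}{\alpha}\,\mathbb E_G\max_je^{\alpha(G(x_j)-y_j)}$$
in the two models.

We use the following consequence of the Mecke formula [9], [14]. Let $\pi$ have blocks $B_1,\ldots,B_K$, and number the winning storms by their blocks. The joint density of $(\mathbf Y,\mathbf R_m)$ at $(\mathbf y,\pi)$, of the magnitudes of these storms, and of their unobserved values is
$$e^{-V(\mathbf y)}\prod_{i=1}^K\varrho(t_i)\,p_{t_i}(\mathbf X_i),\qquad X_{ij}=y_j\ \ (j\in B_i),\quad X_{ij}<y_j\ \ (j\notin B_i).\tag{2.1}$$
Integration gives the Stephenson–Tawn likelihood $h(\mathbf y,\pi)$ and the full likelihood $h(\mathbf y)$:
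$$h(\mathbf y,\pi)=e^{-V(\mathbf y)}\prod_{B\in\pi}\mu(B;\mathbf y),\qquad h(\mathbf y)=\sum_{\pi\in\Pi_m}h(\mathbf y,\pi),\tag{2.2}$$
where $\mu(B;\mathbf y)=-\partial^{|B|}V/\partial\mathbf y_B$, as in [4].

### 2.2 The number of terms that matter

A *list* is a subset $\mathcal L_m\subset\Pi_m$ that depends measurably on the sites and on $\mathbf Y$. The mean relative error made by truncating (2.2) to a list is
$$\operatorname{err}(\mathcal L_m)=\mathbb E\Big[1-\sum_{\pi\in\mathcal L_m}\frac{h(\mathbf Y,\pi)}{h(\mathbf Y)}\Big]=\Pr(\mathbf R_m\notin\mathcal L_m).$$
Let $\mathcal M$ be the event that no single storm wins on the whole of $T$. It has positive probability.

**Theorem 1** *Let $\varepsilon,\eta>0$.*

*(i) If $\nu>d$, there are lists of size bounded in $m$, computable in polynomial time, such that $\operatorname{err}(\mathcal L_m)\le\varepsilon$ for all $m$.*

*(ii) If $\nu\le d$, there are lists such that $|\mathcal L_m|\le\exp(m^{1-\nu/d+\eta})$ and $\operatorname{err}(\mathcal L_m)\le\varepsilon$ for all large $m$.*

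*(iii) If $\nu<d$, there is $p_0>0$, independent of $\eta$, such that all lists with $|\mathcal L_m|\le\exp(m^{1-\nu/d-\eta})$ satisfy $\liminf_m\operatorname{err}(\mathcal L_m)\ge p_0$. If also $\nu\ge1$, one may take $p_0=\Pr(\mathcal M)$.*

In the last case, a short list is asymptotically no better than the one-block partition alone. In case (i), the proof shows that the partition of a fixed number of sites, together with the maxima, determines the partition of all the sites with probability at least $1-\varepsilon$.

The theorem also measures the difference $\Delta_m=\log h(\mathbf Y)-\log h(\mathbf Y,\mathbf R_m)$ between the log-likelihoods without and with occurrence times.

**Corollary 2** *If $\nu>d$, then $\Delta_m$ is bounded in probability. If $1\le\nu<d$, then $\log\Delta_m/\log m\to1-\nu/d$ in probability on $\mathcal M$.*

### 2.3 Gaps, cells and predictions

The *gap* of storm $i$ is $g_i=Y-X_i$. The *margin* $D(x)$ is the second smallest gap at $x$. We write $\mathbb B(x,r)$ for a closed ball, and $C$ for constants that do not depend on $m$.

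The expected number of storms exceeding a given level somewhere on $T$ is finite (for a positive level, in the Gaussian model). In the Gaussian model we also have $\min_TY>0$ almost surely, since $\Pr(\min_TG>0)>0$. The paths of $G$ are of class $C^\beta$ for every non-integer $\beta<\nu$. For such a $\beta$ there are therefore almost surely finite $K_0$ and $M\ge1$ with the following properties.

- For $i>K_0$, we have $g_i\ge1/M$ on $T$.
- For $i\le K_0$, the Taylor expansion of $X_i$ of degree $\lfloor\beta\rfloor$ at $x$ has error at most $M|x'-x|^\beta$ at $x'$. If $\beta>1$, then $X_i$ is $M$-Lipschitz.

The next result says that a storm which nearly wins at a point wins clearly nearby.

**Proposition 3** *Let $\nu>2d/(d+1)$. Almost surely, for all sufficiently small $\kappa>0$, the following hold for all $x\in T$ and $r,\delta\in(0,\kappa]$.*

*(i) If $g_i(x)\le\kappa r$, then $T\cap\mathbb B(x,r)$ contains a ball of radius $\kappa r$ on which $g_k>\kappa r$ for all $k\ne i$.*

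*(ii) The set $\{D\le\delta\}\cap\mathbb B(x,r)$ has volume at most $\delta r^{d-1}/\kappa$.*

Outside an event of arbitrarily small probability, $K_0$, $M$ and $\kappa$ can be replaced, in this order, by deterministic values. The algorithms use these values as tuning constants.

Fix a degree $n$, and let $\mathbb B'\subset\mathbb B(x,r)$ be a ball of radius $\kappa r$. A set $A$ *fills* $\mathbb B'$ if it meets every ball of radius $\kappa'r$ inside $\mathbb B'$. Small perturbations of a unisolvent set are unisolvent. Hence there are $\kappa'>0$ and $\Lambda\ge1$, depending only on $\kappa,n,d$, such that a filling set contains interpolation nodes in $\mathbb B'$ for the polynomials of degree at most $n$, with Lagrange basis $(\ell_l)$ satisfying
$$\sum_l|\ell_l|\le\Lambda\quad\text{on }\mathbb B(x,r).\tag{2.3}$$

A *prediction* of $f(x)$ from $A$ at scale $r$ is a sum $\sum_lw_lf(x_l)$ over the sites of $A$ in $\mathbb B(x,r)$ that is exact for polynomials of degree at most $\lfloor\beta\rfloor$ and has $\sum_l|w_l|\le\Lambda$. The weights are chosen from the positions alone, by a linear program with a bounded number of equality constraints. They exist whenever $A$ fills such a ball $\mathbb B'$. For $i\le K_0$, every prediction of $X_i(x)$ has error at most $\Lambda Mr^\beta$.

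Finally, the Borel–Cantelli lemma shows that almost surely, for all large $j$,
$$\text{every ball of radius }j^{-1/d}\log^2j\text{ in }T\text{ contains one of }x_1,\ldots,x_{j-1}.\tag{2.4}$$

## 3 Likelihood inference in polynomial time

### 3.1 Assumptions and main result

We assume from now on that $\nu>2d/(d+1)$. An *operation* is an arithmetic operation or elementary function on real numbers, a uniform random draw, or a Gaussian integral over a polytope whose dimension and number of faces are bounded in $m$. Composite likelihoods of fixed order use integrals of the same kind.

**Theorem 4** *There is an absolute constant $\gamma_0$ with the following property. For every $\varepsilon>0$ there is a randomized algorithm that takes the sites and $\mathbf y$, performs at most $Cm^{\gamma_0}$ operations, and returns a number $\hat h(\mathbf y)\ge0$ and a partition $\hat{\mathbf R}_m$ such that*
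$$\limsup_{m\to\infty}\ \mathbb E\left|\frac{\hat h(\mathbf Y)}{h(\mathbf Y)}-1\right|\le\varepsilon.$$
*The expected total variation distance between the conditional laws of $\hat{\mathbf R}_m$ and $\mathbf R_m$, given the data, also has upper limit at most $\varepsilon$. The constant $C$ depends on $\varepsilon$ and on the model.*

The error concerns the likelihood itself, so the error on the log-likelihood is small without any normalization by $m$. The proof also shows that, for large $m$ and every input, the mean of $\hat h(\mathbf y)$ is at most $(1+\varepsilon)h(\mathbf y)$. At a wrong parameter value the algorithm may underestimate the likelihood. This does not affect Bayesian inference in a well-specified model.

**Corollary 5** *Consider a parametric family of these models and a prior concentrated on $\{\nu>2d/(d+1)\}$. Draw the parameter from the prior and observe a fixed number $n$ of independent replicates of $\mathbf Y$. For every $\varepsilon>0$, the algorithm can be tuned at each parameter value so that the expected total variation distance between the posteriors formed from $\hat h$ and from $h$ has upper limit at most $\varepsilon$.*

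We now fix the tuning constants. Take $1<\beta<\min(\nu,2)$, and put
$$\gamma=\frac{\beta-1}{2d},\qquad \eta=\frac{\gamma}{d+\beta-1},\qquad \bar r=m^{-1/d+\eta},\qquad \underline r=m^{-1/d+\eta/2},\qquad \tau=\bar r^{\,\beta}.$$
Then
$$m\tau\bar r^{\,d-1}=m^{-\gamma},\qquad \tau=o(\underline r).\tag{3.1}$$
Let $k_0>1/\gamma$ be an integer, and define $Q$, $L$ and $\vartheta$ by
$$(4Q^3)^{k_0}=\bar r/\underline r,\qquad L=(\log m)^{2/3},\qquad\vartheta=(\log m)^{-3/2}.$$
Put $M'=2\Lambda M+1$. Take $r_0\le\kappa$ with $4M'r_0^{\beta-1}\le\kappa$, and let $r_1=\kappa r_0/(2M)$.

The first $n_0$ sites are called *seeds*. We choose $K_0,M,\kappa$, then $n_0$, and then $r_2>0$, so that the following event $\Omega_0$ has probability at least $1-\varepsilon$.

- The properties of Section 2.3 hold with $K_0,M,\kappa$, and $|t_i|\le M$ for $i\le K_0$.
- We have $\min_TY\ge y_*$, where $y_*=1/M$ in the Gaussian model and $y_*=-M$ in the log-normal model.
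- Every ball of radius $\kappa r_1$ in $T$ contains a seed.
- The winner at each seed is the only winner within distance $r_2$ of that seed.

A statement holds *typically* if it holds on $\Omega_0$ outside an event whose probability tends to zero.

The algorithm makes one *run* for each $\pi_0\in\Pi_{n_0}$. The blocks of $\pi_0$ are labelled $1,\ldots,K$. An abandoned run contributes zero, and all runs are abandoned if $\min_jy_j<y_*$. The *true run* is the one with $\pi_0=\mathbf R_{n_0}$. In it we identify each label with the storm that wins that block.

### 3.2 Candidate storms and clusters

**Step 1.** Each site receives a set $S_j$ of candidate labels. A seed receives its own label. Any other site receives the labels of the seeds within distance $r_1$. Write $A_i=\{j:S_j=\{i\}\}$.

Perform one round for each $r=r_0,r_0/2,r_0/4,\ldots$ with $r\ge\bar r$. In a round, for each site with $|S_j|\ge2$ and each $i\in S_j$, predict the value at $x_j$ from the data on $A_i$ at scale $r$. Delete from $S_j$ the labels whose prediction is more than $M'r^\beta$ below the highest one. Update the sets $A_i$ at the end of the round. Abandon the run if some $S_j$ is empty or some prediction does not exist.

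After the last round, let $W=\{j:|S_j|\ge2\}$ be the set of *ambiguous* sites, and let $W_i=\{j\in W:i\in S_j\}$.

**Step 2.** Split $W$ into clusters $c$, each with a center $z_c$ and a radius $r_c$. Start from singletons of radius $\underline r$. While two balls $\mathbb B(z_c,Q^3r_c)$ and $\mathbb B(z_{c'},Q^3r_{c'})$ meet, merge the two clusters, keep one of the centers, and use the radius $4Q^3\max(r_c,r_{c'})$. Abandon the run if a cluster has more than $k_0$ sites.

By induction, a cluster with $k$ sites lies in $\mathbb B(z_c,r_c)$ and has $r_c\le(4Q^3)^{k-1}\underline r$. The final balls $\mathbb B(z_c,Q^3r_c)$ are thus disjoint and have radius at most $\bar r$.

**Proposition 6** *Typically the true run survives Steps 1 and 2, and for all $j\le m$,*
$$\{i:g_i(x_j)\le\tau\}\subset S_j\subset\{i:g_i(x_j)\le8M'\tau\}.\tag{3.2}$$
*If $d=1$, then typically $W=\varnothing$.*

### 3.3 Splitting the kriging covariance

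There may be polynomially many clusters, and their labels are dependent. We separate the part of each storm that is local to a cluster from the rest.

**Step 3.** Fix a label $i$. Let $\Sigma_i$ be the conditional covariance of $(G(x_j))_{j\le m}$ given its values on $A_i$. It is the covariance of a standard Gaussian vector in the Euclidean space
$$\mathcal V=\{v\in\mathbb R^m:v_{A_i}=0\},\qquad\|v\|_\Sigma^2=v'\Sigma^{-1}v.$$
For each cluster $c$ that meets $W_i$, let $\mathcal V_c\subset\mathcal V$ consist of the vectors vanishing at all sites outside $\mathbb B(z_c,Qr_c)$. Take an orthonormal basis of the orthogonal complement, in $\mathcal V_c$, of the vectors vanishing on $c\cap W_i$. Let $F_i$ be the matrix whose columns are all these basis vectors, divided by $\sqrt{1+\vartheta}$. Its rows indexed by $W_i$ form an invertible matrix $\bar F_i$, which is block diagonal with one block per cluster.

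Abandon the run unless, for all $i$,
$$F_iF_i'\preceq\Sigma_i,\qquad(\Sigma_i)_{W_iW_i}\preceq(1+\vartheta)^2\bar F_i\bar F_i',\qquad\|F_i\|_\infty\le\frac{\tau}{8Le^M}.\tag{3.3}$$
Here $\|\cdot\|_\infty$ is the largest $\ell^1$ norm of a row.

**Proposition 7** *Typically the true run satisfies (3.3).*

The second inequality is the screening property. It says that the local parts account for almost all the conditional covariance at the ambiguous sites, simultaneously for all clusters.

### 3.4 A log-concave integral

**Step 4.** Fix magnitudes $\mathbf t\in[-M,M]^K$. Put $b_i=e^{t_i}$ in the Gaussian model and $b_i=1$ in the log-normal model. Let $\hat{\mathbf X}_i$ be the conditional mean of a storm of magnitude $t_i$ that equals $\mathbf y$ on $A_i$. Choose an $m\times m$ matrix $E_i$ with $E_iE_i'=\Sigma_i-F_iF_i'$. Such a storm can be written
$$\mathbf X_i=\hat{\mathbf X}_i+b_i(E_iu_i+F_iv_i),\tag{3.4}$$
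where $u_i$ and $v_i$ are independent standard Gaussian vectors. Define
$$\phi_i=\bar F_i^{-1}(E_iu_i)_{W_i},\qquad\xi_i=\phi_i+v_i=b_i^{-1}\bar F_i^{-1}(\mathbf X_i-\hat{\mathbf X}_i)_{W_i}.$$
We write $u,v,\phi,\xi$ for the concatenations over $i$, and $\phi_c,\xi_c$ for the coordinates belonging to cluster $c$. Consider the polytope
$$P=\big\{u:\ |u|_\infty\le L,\ \ |\phi|_\infty\le L,\ \ (\hat{\mathbf X}_i+b_iE_iu_i)_j\le y_j-\tau/2\ \text{ whenever }i\notin S_j\big\}.$$

On a cluster $c$, the condition that the maxima equal the data is represented by the measure
$$\bigotimes_{j\in c}\ \sum_{i\in S_j}\delta_{y_j}(dX_{ij})\prod_{k\in S_j\setminus\{i\}}\mathbb I_{\{X_{kj}<y_j\}}\,dX_{kj}.\tag{3.5}$$
The map from $(X_{ij})_{j\in c,\,i\in S_j}$ to $\xi_c$ is an affine bijection. Let $\Xi_c$ be the image of (3.5) under this map, multiplied by the absolute Jacobian of the map and restricted to $|\xi_c|_\infty\le L$. With $\varphi$ denoting standard Gaussian densities, put
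$$\Phi_c(\phi_c)=\int\varphi(\xi_c-\phi_c)\,\Xi_c(d\xi_c).$$
This is a bounded sum of Gaussian integrals of bounded dimension. Define
$$\underline h(\mathbf y,\pi_0,\mathbf t)=e^{-V(\mathbf y)}\prod_{i=1}^K\varrho(t_i)\,p_{t_i,A_i}(\mathbf y_{A_i})\int_P\varphi(u)\prod_c\Phi_c(\phi_c)\,du.\tag{3.6}$$
The ellipsoid method finds a ball of radius $\tau^2$ in $P$ whenever $P$ contains one of radius $2\tau^2$. If it finds none, we replace (3.6) by zero.

**Step 5.** In the log-normal model, let $\mathcal T=[-M,M]^K$. In the Gaussian model, let $N_i$ be the set of sites within distance $r_2$ of the first seed of block $i$, and put
$$e^{2\hat t_i}=\frac{\mathbf y_{N_i}'(\Sigma_{N_iN_i})^{-1}\mathbf y_{N_i}}{|N_i|},\qquad\mathcal T=\big\{\mathbf t\in[-M,M]^K:\max_i|t_i-\hat t_i|\le C_1m^{-1/2}\big\},$$
where $C_1$ is a large constant. Finally, let
$$\underline h(\mathbf y)=\sum_{\pi_0}\int_{\mathcal T}\underline h(\mathbf y,\pi_0,\mathbf t)\,d\mathbf t.$$

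**Proposition 8** *For large $m$ and every input, the integrand in (3.6) is log-concave or identically zero, and $\underline h(\mathbf y)\le h(\mathbf y)$. Moreover,*
$$\liminf_{m\to\infty}\mathbb E\big[\underline h(\mathbf Y)/h(\mathbf Y)\big]\ge1-2\varepsilon.$$

The algorithm estimates $\underline h(\mathbf y)$ by drawing a bounded number of points of $\mathcal T$ in each run and computing (3.6) at each of them.

## 4 Conclusion and discussion

The number of partitions overstates the difficulty of a spatial max-stable likelihood. For $\nu>d$, all but a bounded number of them are negligible. For $2d/(d+1)<\nu<d$, very many contribute, but they differ on weakly interacting clusters and can be summed efficiently. In the planar design of [4], the case $\nu=2$ is covered by Theorem 4, while $\nu=1$ requires $\exp(m^{1/2+o(1)})$ terms.

These results concern data drawn from the model on a fixed domain. The constants in the algorithm are very large, and we do not claim that it is practical as it stands. We do not know whether the threshold $2d/(d+1)$ is sharp; beyond $\nu>1$, it is used only through Proposition 3. Rough fields, including Brown–Resnick fields with power variograms, are not covered by Theorem 4. We also leave open whether a bounded list suffices at $\nu=d$.

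## 5 Appendix

Let $\|\cdot\|$ be the norm of the reproducing kernel space of $G$, which is $H^s(\mathbb R^d)$ with an equivalent norm. For $v\in\mathbb R^m$, the quantity $v'\Sigma^{-1}v$ is the minimum of $\|f\|^2$ over the functions that interpolate $v$ at the sites.

### 5.1 Proof of Proposition 3

We first prove a transversality statement by a covering argument of Bulinskaya type (see [2]). Condition on the magnitudes. Let $\mathcal F$ be a face of $T$ of dimension $e\le d$, possibly $T$ itself. For distinct indices $i_0,\ldots,i_k$ with $k\ge1$, let $f=(X_{i_l}-X_{i_0})_{1\le l\le k}$, restricted to $\mathcal F$. We claim that almost surely $\nabla f$ has rank $k$ at every zero of $f$.

Take $2d/(d+1)<\beta<\min(\nu,2)$ and work on the event that the $C^\beta$ norm of $f$ is below a fixed constant. The Gaussian vector $(f(x),\nabla f(x))$ has a nondegenerate covariance that does not depend on $x$.

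If $k>e$, a zero of $f$ forces $|f|\le Cr$ at some point of an $r$-net of $\mathcal F$. This has probability $O(r^{k-e})$, so $f$ has no zero.

If $k\le e$, suppose that $f(x)=0$ and $a'\nabla f(x)=0$ for a unit vector $a$. Let $\tilde x$ be the nearest point to $x$ in the net, and $\tilde a$ the nearest point to $a$ in an $r^{\beta-1}$-net of the unit sphere. Then
$$|f(\tilde x)|\le Cr,\qquad|\tilde a'f(\tilde x)|\le Cr^\beta,\qquad|\tilde a'\nabla f(\tilde x)|\le Cr^{\beta-1}.$$
For a fixed pair $(\tilde x,\tilde a)$, this has probability $O(r^{k-1+\beta+e(\beta-1)})$. There are $O(r^{-e-(k-1)(\beta-1)})$ pairs. The total exponent is
$$\beta-(e-k+1)(2-\beta)\ \ge\ \beta-d(2-\beta)>0.$$
Letting $r\to0$ proves the claim.

Now let $g_i(x_0)=0$, and let $I$ be the set of the other winners at $x_0$. Apply the claim to the smallest face containing $x_0$. It gives a vector $w$ tangent to that face with $\partial_w(X_i-X_k)(x_0)>0$ for all $k\in I$. After a small perturbation, $w$ points strictly into $T$, and we normalize it so that $|w|=1/2$.

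By continuity of the gradients, there is $\kappa_0>0$ such that the following holds for $x\in T$ near $x_0$ and $r\le\kappa_0$. The ball $\mathbb B(x+rw,\kappa_0r)$ lies in $T\cap\mathbb B(x,r)$, and on this ball
$$X_i-X_k\ge\kappa_0r-g_i(x)\quad(k\in I),\qquad X_i-X_k\ge\kappa_0\quad(k\notin I\cup\{i\}).$$
Finitely many such neighbourhoods cover the compact set $\{g_i=0\}$, and $g_i$ is bounded away from zero outside them. Only $i\le K_0$ need be considered, so (i) follows.

For (ii), the claim with $k=1$ shows that $|X_i-X_k|+|\nabla(X_i-X_k)|$ is bounded away from zero on $T$ for distinct $i,k\le K_0$. Suppose that $r$ and $\delta$ are small and that $|X_i-X_k|\le\delta$ somewhere in $T\cap\mathbb B(x,r)$. Then one partial derivative of $X_i-X_k$ stays away from zero on this convex set. Each line in that direction meets $\{|X_i-X_k|\le\delta\}$, within the set, in length at most $C\delta$. Fubini's theorem and a sum over the pairs give (ii). $\square$

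### 5.2 Proof of Theorem 1

**Parts (i) and (ii).** Take a non-integer $\beta<\nu$ close to $\nu$ and a small $\eta'>0$. Put $r(j)=j^{-1/d+\eta'}$. We work on the event that the deterministic constants of Section 2.3 are valid.

Given a partition of the first $j-1$ sites, we *guess* the block of site $j$ as follows. A block passes the test if a prediction of $Y(x_j)$ from that block at scale $r(j)$ exists and is within $\Lambda Mr(j)^\beta$ of $Y(x_j)$. The guess is the first block that passes, or the first block if none does.

Suppose that the given partition is $\mathbf R_{j-1}$. The storm of a block that passes has gap at most $2\Lambda Mr(j)^\beta$ at $x_j$. By (2.4), the guess is therefore correct for large $j$ provided that

(a) $D(x_j)>2\Lambda Mr(j)^\beta$, and

(b) the winner at $x_j$ wins on a ball of radius $\kappa r(j)$ in $T\cap\mathbb B(x_j,r(j))$.

If $\nu>2d/(d+1)$, condition (b) holds for large $j$ by Proposition 3. Otherwise $\beta<2$, and we take $\kappa$ depending only on $d$. If $\beta<1$, then (a) implies that the same storm wins on all of $T\cap\mathbb B(x_j,r(j))$.

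Let $1<\beta<2$. Then (b) holds if $D(x_j)>2Mr(j)$. It also follows from (a) if $\mathbb B(x_j,r(j))\subset T$ and only one rival has gap at most $2Mr(j)$ at $x_j$. Indeed, the winner then stays above this rival on the half ball where the linear Taylor term of their difference is nonnegative.

So, for large $j$, a wrong guess requires two of the first $K_0$ storms to be within $Cr(j)^\beta$ of each other at $x_j$, apart from two further possibilities when $1<\beta<2$:

- three of these storms are within $Cr(j)$ of each other at $x_j$;
- two of them are within $Cr(j)$, and $x_j$ is within $r(j)$ of $\partial T$.

Given the magnitudes, the first event has probability $O(r(j)^\beta)$. The other two have probability $O(r(j)^2)$, which is smaller.

If $\nu>d$, choose $\beta$ and $\eta'$ so that $\sum_jr(j)^\beta<\infty$. Then there is $n_0$ such that, with probability at least $1-\varepsilon$, all guesses after $n_0$ are correct. The list consists of the partitions obtained by guessing successively from each element of $\Pi_{n_0}$. For $m\le n_0$ we take all partitions. This proves (i).

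If $\nu\le d$, the number of wrong guesses up to $m$ is $O_{\Pr}(m^{1-\beta/d+\beta\eta'})$. A partition is determined by the positions of the wrong guesses and their corrections. Hence at most $(m^2+1)^N$ partitions produce at most $N$ wrong guesses. These partitions form the list required in (ii).

**Part (iii).** We may assume $\eta<1-\nu/d$. Take a small $\eta'>0$ and let $r=m^{-1/d-\eta'}$. Let $J$ be the set of sites with no other site within distance $r$.

Let $\chi$ be smooth and supported in $\mathbb B(0,1/2)$, with $\chi(0)=1$. For $a\in\mathbb R^m$, put $f=\sum_{j\in J}a_j\chi((\cdot-x_j)/r)$. The supports are disjoint, so $\|f\|_{H^k}^2\le Cr^{d-2k}|a_J|^2$ for integers $k$. Interpolation gives $\|f\|^2\le Cr^{-2\nu}|a_J|^2$. Since $|a_J|^2=\sum_ja_jf(x_j)\le(a'\Sigma a)^{1/2}\|f\|$, we obtain
$$a'\Sigma a\ge\sigma_m^2|a_J|^2,\qquad\sigma_m=r^\nu/C.\tag{5.1}$$

Put $\delta=\sigma_m/\log^2m$. We claim that
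$$\liminf_m\Pr\big(\operatorname{vol}\{D\le\delta\}\ge\delta^{1+\eta'}\big)\ge p_0.\tag{5.2}$$

Suppose first that $\nu\ge1$. Ties have zero volume, so on $\mathcal M$ there are two congruent balls won by different storms. Each segment joining corresponding points of these balls contains a zero of $D$. The storms are Hölder of every order $\beta<1$, so $\{D\le\delta\}$ has volume at least a random positive multiple of $\delta^{1/\beta}$. This gives (5.2) with $p_0=\Pr(\mathcal M)$.

Suppose now that $\nu<1$. With positive probability, exactly two magnitudes lie in $[0,1]$ and no other storm exceeds $1$ on $T$. Condition on this event and on the two magnitudes, and call the two storms $X$ and $\tilde X$. Let $\upsilon$ be the volume of $\{2\le X\le3,\ |X-\tilde X|\le\delta\}$, which is a subset of $\{D\le\delta\}$. The argument for (5.1), applied to two points, bounds the covariance determinant of $(G(x),G(x'))$ below by $|x-x'|^{2\nu}/C$. Therefore
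$$\mathbb E\upsilon\ge\delta/C,\qquad\mathbb E\upsilon^2\le C\delta^2\iint_{T^2}|x-x'|^{-\nu}dx\,dx'\le C\delta^2.$$
The Paley–Zygmund inequality gives (5.2).

Given the storms, the number of sites in $\{D\le\delta\}$ is binomial. Each such site lies outside $J$ with probability $O(mr^d)=o(1)$. Thus, with probability at least $p_0-o(1)$, at least $N=m\delta^{1+\eta'}/2$ sites of $J$ have margin at most $\delta$.

By (5.1), we may write $G_i(x_j)=\tilde G_{ij}+\sigma_m\mathbb I_{\{j\in J\}}\zeta_{ij}$, where the $\zeta_{ij}$ are independent standard Gaussian variables, independent of $\tilde G$. Let $\mathcal G$ be generated by the sites, the magnitudes, $\tilde G$, and the following data at each $j\in J$: the unordered pair of the two highest storms, the unordered pair of their values, and the values of all other storms.

Then $\mathbf Y$ is $\mathcal G$-measurable. Given $\mathcal G$, the winners at the sites of $J$ are independent, and each has two possible values. At a site with margin at most $\delta$, exchanging the two highest values changes the two variables $\zeta_{ij}$ by $O_{\Pr}(\log^{-2}m)$, uniformly in $j$. With probability tending to one, $|\zeta_{ij}|\le\log m$ for all $i\le K_0$ and all $j$. The conditional odds at these sites therefore tend to one uniformly.

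Let $\mathcal E\in\mathcal G$ be the event that at least $N$ sites have both conditional probabilities in $[1/3,2/3]$. We have shown that $\Pr(\mathcal E)\ge p_0-o(1)$. A partition arises from at most $k!$ assignments of winners with indices at most $k$. Hence
$$\Pr(\mathbf R_m\in\mathcal L_m,\ \mathcal E)\le\Pr(K_0>k)+k!\,\exp(m^{1-\nu/d-\eta})\,(2/3)^N.$$
The last term tends to zero if $\eta'$ is small enough. Letting $k\to\infty$ proves (iii). $\square$

### 5.3 Proof of Corollary 2

The conditional probability of the true partition is $e^{-\Delta_m}$. For a list of size at most $N$, it follows that
$$\Pr(\Delta_m>\log N+a)\le\operatorname{err}(\mathcal L_m)+e^{-a}.$$
Theorem 1(i) and (ii) give the upper bounds.

For the lower bound, consider the list formed by the one-block partition and all partitions of conditional probability at least $\exp(-m^{1-\nu/d-\eta})$, where $0<\eta<1-\nu/d$. It contains $\mathbf R_m$ outside $\mathcal M$. By Theorem 1(iii), applied with $\eta/2$, the probability that $\mathcal M$ occurs and the list contains $\mathbf R_m$ tends to zero. $\square$

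### 5.4 Proof of Proposition 6

We show that at the start of the round of scale $r$,
$$\{i:g_i(x_j)\le\tau\}\subset S_j\subset\{i:g_i(x_j)\le\kappa r\}\quad\text{for all }j.\tag{5.3}$$
For large $m$ this holds at the seeds, since their margins are positive.

Consider another site before the first round. If $g_i(x_j)\le\tau\le\kappa r_1$, Proposition 3 shows that storm $i$ wins a seed within distance $r_1$. Conversely, $i\in S_j$ implies $g_i(x_j)\le2Mr_1=\kappa r_0$. So (5.3) holds for $r=r_0$.

Assume (5.3) and let $i\in S_j$. Proposition 3 gives a ball of radius $\kappa r$ in $\mathbb B(x_j,r)$ on which all other gaps exceed $\kappa r$. All its sites belong to $A_i$, and they fill it by (2.4). So the prediction exists, and its error is at most $\Lambda Mr^\beta$.

A label with gap at most $\tau\le r^\beta$ is therefore kept. A label that is kept has gap at most $2M'r^\beta\le\kappa r/2$. This proves (5.3) for the next round. The last scale is below $2\bar r$, which gives (3.2).

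Every ambiguous site has margin at most $8M'\tau$. Condition on the storms. By Proposition 3(ii) and (3.1), the probability that some site has $k_0$ other sites of margin at most $8M'\tau$ within distance $\bar r$ is at most $m(Cm^{-\gamma})^{k_0}=o(1)$. The first cluster with more than $k_0$ sites would have radius at most $(4Q^3)^{k_0}\underline r=\bar r$, so typically no such cluster forms. If $d=1$, the expected number of sites with such a margin is $O(m\tau)=o(1)$. $\square$

### 5.5 Proof of Proposition 7

The proof rests on the following lemma. The square in $(\log Q)^{-2}$ is essential, because the error must remain small after multiplication by $L^2$, which exceeds $\log m$.

**Lemma 9** *Let $d\ge2$ and $\kappa\in(0,1)$. There are $\kappa''>0$ and $C$ such that the following holds for all large $Q$. Let $\mathbb B(z_c,Q^2r_c)$ be finitely many disjoint balls of radius at most $1$, and put $q=1/\log Q$.*

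*(i) If $f_c\in H^s$ is supported in $\mathbb B(z_c,Qr_c)$ for each $c$, then*
$$\Big|\,\big\|\textstyle\sum_cf_c\big\|^2-\sum_c\|f_c\|^2\Big|\le Cq^2\sum_c\|f_c\|^2,\qquad\sup|f_c|\le C(Qr_c)^\nu\|f_c\|.$$

*(ii) Let $A\subset\mathbb R^d$. Suppose that for every $c$ and every $r\in[r_c,Qr_c]$, the ball $\mathbb B(z_c,2r)$ contains a ball of radius $\kappa r$ in which every ball of radius $\kappa''r$ meets $A$. Then there are smooth functions $\chi_c$, equal to $1$ on $\mathbb B(z_c,r_c)$ and supported in $\mathbb B(z_c,Qr_c)$, such that every real $f\in H^s$ vanishing on $A$ satisfies*
$$\sum_c\|\chi_cf\|^2\le(1+Cq^2)\|f\|^2.$$

*Proof.* Write $s=n+\varsigma$, where $n$ is an integer and $0\le\varsigma<1$. Subordination of the heat kernel gives
$$(\lambda^2+|\omega|^2)^\varsigma=\lambda^{2\varsigma}+\int(1-\cos\omega\cdot x)\,\mathcal J(x)\,dx,\qquad0\le\mathcal J(x)\le C|x|^{-d-2\varsigma},$$
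with $\mathcal J$ radial, and $\mathcal J=0$ if $\varsigma=0$. Expanding $(\lambda^2+|\omega|^2)^n$, we find constants $C_a>0$ such that
$$\|f\|^2=\sum_{|a|\le n}C_a\,\mathcal D(\partial^af),\qquad\mathcal D(U)=\lambda^{2\varsigma}\!\int|U|^2+\frac12\iint|U(x)-U(x')|^2\mathcal J(x-x')\,dx\,dx'.\tag{5.4}$$

*A sampling inequality.* Let $\Omega$ be a ball or an annulus of fixed shape and of size $r$. It is connected because $d\ge2$. Let $|f|_{s,\Omega}$ be the Sobolev–Slobodeckij seminorm of order $s$. If $f$ vanishes on a set that fills a ball of radius comparable to $r$ in $\Omega$, then
$$\sum_{|a|\le n}r^{2|a|-2s}\int_\Omega|\partial^af|^2+r^{-2\nu}\sup_\Omega|f|^2\le C|f|_{s,\Omega}^2.\tag{5.5}$$
To see this, scale to $r=1$. The Bramble–Hilbert lemma [12] gives a polynomial $p$ of degree at most $n$ with $\|f-p\|_{H^s(\Omega)}\le C|f|_{s,\Omega}$. Since $s>d/2$, the same bound holds for $\sup_\Omega|f-p|$. It therefore holds for $|p|$ at the zeros of $f$, and on all of $\Omega$ by (2.3).

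*Part (i).* Apply (5.5) to $f_c$ on $\mathbb B(z_c,2Qr_c)$. This gives the bound on $\sup|f_c|$, and $\int|\partial^af_c|^2\le C(Qr_c)^{2\varsigma}\|f_c\|^2$ for $|a|\le n$. If $\varsigma=0$, the $f_c$ are orthogonal. Otherwise, the support of $f_c$ is at distance at least $Q^2r_c/2$ from the other supports. The inequality $2|yy'|\le y^2+y'^2$ bounds the cross terms in (5.4) by
$$C\sum_{a,c}\int|\partial^af_c|^2\int_{|x|\ge Q^2r_c/2}\mathcal J(x)\,dx\le CQ^{-2\varsigma}\sum_c\|f_c\|^2.$$
This proves (i).

*A Hardy inequality.* Let $O=\bigcup_c\mathbb B(z_c,Qr_c)$ and $\rho(x)=\min_c\max(r_c,|x-z_c|)$. The function $\rho$ is $1$-Lipschitz. On $\mathbb B(z_c,Qr_c)$ the minimum is attained at $c$, and $\rho\le1$.

Cover $\mathbb B(z_c,Qr_c)$ by $\mathbb B(z_c,2r_c)$ and the annuli $\{\kappa r/4\le|x-z_c|\le2r\}$, where $r=2^lr_c\le Qr_c$ and $l\ge0$. These sets have bounded overlap, including across different $c$. Every ball of radius $\kappa r$ contains a ball of radius $\kappa r/4$ at distance at least $\kappa r/2$ from $z_c$. So (5.5) applies to each of these sets if $\kappa''$ is small. Summing, we get
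$$\sum_{|a|\le n}\int_O\rho^{2|a|-2s}|\partial^af|^2\le C\|f\|^2.\tag{5.6}$$

*Part (ii).* Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Put
$$\psi(x)=\min_c\Psi\big(q\log(|x-z_c|/r_c)\big).$$
Then $\cos\psi=\sum_c\chi_c$, where the $\chi_c$ have the required values and supports. For $a\ne0$, the derivative $\partial^a\psi$ is supported in $O$ and bounded by $Cq\rho^{-|a|}$. Since $\|f\cos\psi\|^2+\|f\sin\psi\|^2=\|e^{\mathrm i\psi}f\|^2$, part (i) shows that it suffices to prove
$$\|e^{\mathrm i\psi}f\|^2\le(1+Cq^2)\|f\|^2.\tag{5.7}$$

Normalize $\|f\|=1$ and fix $|a|\le n$. Leibniz's rule gives
$$\partial^a(e^{\mathrm i\psi}f)=e^{\mathrm i\psi}U,\qquad U=U_0+\mathrm iU_1+U_2,\qquad U_0=\partial^af.$$
Here $U_1$ and $U_2$ are real, supported in $O$, and involve only derivatives of $f$ of order less than $|a|$. Each term of $U_l$ contains at least $l$ factors that are derivatives of $\psi$. By (5.6),
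$$\int_O\rho^{-2\varsigma}U_0^2\le C,\qquad\int\big(\rho^{-2\varsigma}U_l^2+\rho^{2-2\varsigma}|\nabla U_l|^2\big)\le Cq^{2l}\quad(l=1,2).\tag{5.8}$$
In particular $\int|U|^2\le\int U_0^2+Cq^2$. This proves (5.7) if $\varsigma=0$, so assume $\varsigma>0$.

We first note that (5.8) implies $\mathcal D(U_l)\le Cq^{2l}$ for $l=1,2$. For pairs with $|x-x'|\ge\frac12\max(\rho(x),\rho(x'))$, bound the squared difference by $2U_l(x)^2+2U_l(x')^2$. These pairs contribute at most $C\int\rho^{-2\varsigma}U_l^2$. For the other pairs, $\rho\ge|x-x'|$ along the segment $[x,x']$. Integrating $\nabla U_l$ along this segment shows that they contribute at most $C\int\rho^{2-2\varsigma}|\nabla U_l|^2$.

By symmetry, the measure $\frac12\mathcal J(x-x')\,dx\,dx'$ in (5.4) can be replaced by the measure $\mathcal N$ that gives $\mathcal J(x-x')\,dx\,dx'$ the weight $1$, $\frac12$ or $0$ according as $\psi(x)$ is less than, equal to or greater than $\psi(x')$. Put $\delta=\psi(x)-\psi(x')$. If $\delta<0$, then $x\in O$ and $|\delta|\le Cq\log(1+|x-x'|/\rho(x))$. Hence
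$$\int_{\{\delta<0\}}\delta^{2l}\,\mathcal J(x-x')\,dx'\le Cq^{2l}\rho(x)^{-2\varsigma}\,\mathbb I_O(x)\qquad(l=1,2).\tag{5.9}$$

The real part of $e^{\mathrm i\delta}U(x)-U(x')$ is $U_0(x)-U_0(x')$ plus
$$U_2(x)-U_2(x')+(\cos\delta-1)(U_0+U_2)(x)-(\sin\delta)\,U_1(x).$$
By (5.8) and (5.9), this remainder has norm $O(q^2)$ in $L^2(\mathcal N)$. The imaginary part is
$$U_1(x)-U_1(x')+(\sin\delta)(U_0+U_2)(x)+(\cos\delta-1)\,U_1(x),$$
and it has norm $O(q)$. Adding the squared norms gives $\mathcal D(e^{\mathrm i\psi}U)\le\mathcal D(U_0)+Cq^2$. Summing over $a$ proves (5.7). $\square$

We now prove Proposition 7. There is nothing to prove if $W=\varnothing$, so let $d\ge2$. Fix $i$ and consider the clusters that meet $W_i$.

Each of them contains a site where $g_i\le8M'\tau\le\kappa\underline r$. By Proposition 3 and (3.2), for each $r\in[r_c,\bar r]$ the set $T\cap\mathbb B(z_c,2r)$ contains a ball of radius $\kappa r$ all of whose sites are in $A_i$. By (2.4), the hypothesis of Lemma 9(ii) holds for $A=A_i$, both with the radii $r_c$ and with the radii $Qr_c$. Since $\log Q$ is of order $\log m$, we have $q^2=o(\vartheta)$.

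Let $v\in\mathcal V$, and let $f$ be its interpolant of least norm. The values of $\chi_cf$ at the sites form a vector of $\mathcal V_c$ that equals $v$ on $c$. By the construction of $F_i$,
$$\frac{|\bar F_i^{-1}v_{W_i}|^2}{1+\vartheta}=\sum_c\min\big\{\|\tilde v\|_\Sigma^2:\tilde v\in\mathcal V_c,\ \tilde v=v\text{ on }c\cap W_i\big\}\le\sum_c\|\chi_cf\|^2\le(1+\vartheta)\|v\|_\Sigma^2.$$
Thus the map $v\mapsto\bar F_i^{-1}v_{W_i}$ has norm at most $1+\vartheta$ on $\mathcal V$. This is the second inequality in (3.3).

Next, let $v_c\in\mathcal V_c$ for each $c$. Apply Lemma 9(ii), with the radii $Qr_c$, to the interpolant of least norm of $v_c$. Its product $f_c$ with the cutoff of cluster $c$ still interpolates $v_c$. It is supported in $\mathbb B(z_c,Q^2r_c)$ and satisfies $\|f_c\|^2\le(1+Cq^2)\|v_c\|_\Sigma^2$. By Lemma 9(i),
$$\Big\|\sum_cv_c\Big\|_\Sigma^2\le\Big\|\sum_cf_c\Big\|^2\le(1+\vartheta)\sum_c\|v_c\|_\Sigma^2,\qquad|v_c|_\infty\le C\bar r^{\,\nu}\|v_c\|_\Sigma.$$
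The first bound says that $F_i$ is a contraction into $\mathcal V$, which gives $F_iF_i'\preceq\Sigma_i$. Each row of $F_i$ has at most $k_0$ nonzero entries, so the second bound gives $\|F_i\|_\infty\le C\bar r^{\,\nu}$. This is $o(\tau/L)$ because $\beta<\nu$. $\square$

### 5.6 Proof of Proposition 8

**Log-concavity.** By (3.3), the covariance of $\phi_i$ is at most $((1+\vartheta)^2-1)I$. Hence $|\phi|^2\le3\vartheta|u|^2$.

Suppose that no $\Xi_c$ is zero. The Hessian of $\log\Phi_c$ is the covariance of $\xi_c$ under a tilt of $\Xi_c$, minus the identity. It is at most $Kk_0L^2I$, because $|\xi_c|^2\le Kk_0L^2$ on the support. The Hessian in $u$ of the logarithm of the integrand is therefore at most
$$(-1+3Kk_0\vartheta L^2)\,I.$$
This is negative for large $m$, since $\vartheta L^2=(\log m)^{-1/6}$ and $K\le n_0$.

**Comparison with $h$.** Let $h(\mathbf y,\pi_0,\mathbf t)$ be obtained from (2.1) by integrating the unobserved values and summing over the partitions with $K$ blocks that extend $\pi_0$. Then $\sum_{\pi_0}\int h(\mathbf y,\pi_0,\mathbf t)\,d\mathbf t\le h(\mathbf y)$.

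For fixed $\mathbf y$ and $\pi_0$, the sets $S_j$ are fixed. Keep only the partitions in which the label of each site $j$ lies in $S_j$. In these, storm $i$ equals $\mathbf y$ on $A_i$. Adjoin auxiliary variables $(u_i,v_i)$, drawn from the standard Gaussian law conditioned on (3.4).

In (2.1), factor $p_{t_i}$ into $p_{t_i,A_i}(\mathbf y_{A_i})$ and the conditional law (3.4). Under this law, $(u,\xi)$ has density $\varphi(u)\varphi(\xi-\phi)$. Summing over the labels and imposing the constraints for $j\in W$, $i\in S_j$ gives the measures (3.5).

Now restrict to $u\in P$ and $|\xi|_\infty\le L$. Then $|v|_\infty\le2L$, so $b_i|F_iv_i|_\infty\le\tau/4$ by (3.3). The remaining constraints, $X_{ij}<y_j$ for $i\notin S_j$, hold automatically. What is left is exactly (3.6). Therefore
$$\underline h(\mathbf y,\pi_0,\mathbf t)\le h(\mathbf y,\pi_0,\mathbf t),\tag{5.10}$$
and $\underline h\le h$.

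This description also shows that $\mathbb E[\underline h(\mathbf Y)/h(\mathbf Y)]$ is the probability that all of the following occur:

1. the true run is not abandoned, and the winner at each site $j$ lies in $S_j$;
2. the true magnitudes lie in $\mathcal T$;
3. $u\in P$ and $|\xi|_\infty\le L$, and a ball is found in $P$.

**Probability of these events.** The first is typical by Propositions 6 and 7.

The second holds on $\Omega_0$ in the log-normal model. In the Gaussian model, on $\Omega_0$, each $|N_i|e^{2(\hat t_i-t_i)}$ is one of $n_0K_0$ variables, indexed by a seed and a storm. Given the sites, these variables are chi-square, with a number of degrees of freedom of order $m$. For large $C_1$, the second event therefore fails on $\Omega_0$ with probability at most $\varepsilon+o(1)$.

For the third event we must allow for the dependence of $A_i$ on the data. Fix $\pi_0$ and an injection $\iota$ of its labels into $\{1,\ldots,K_0\}$. Consider a fictitious run that reads $X_{\iota(i)}(x_l)$ instead of $y_l$ at each $l\in A_i$.

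Step 1 reads values only on the sets $A_i$, and these sets only grow. So the event that it ends with given sets $(S_j)$ depends only on the sites and on the values of each $X_{\iota(i)}$ on the corresponding final $A_i$. Steps 2 and 3 use only the sites and the sets $S_j$. Given the sites, the magnitudes, the outcome and these values, the storms thus still have the law (3.4), provided the run is not abandoned. The auxiliary vector $(u,v)$ is then standard Gaussian.

Consequently the $O(m)$ coordinates of $u$, $\phi$ and $\xi$ are centered Gaussian with variance at most $2$. Since $L^2/\log m\to\infty$, they are all at most $L/2$ in absolute value with probability tending to one. There are boundedly many pairs $(\pi_0,\iota)$, and by (5.3) the true run typically coincides with one of the fictitious runs. So the same bound is typical for the true run.

For $i\notin S_j$, (3.2) now gives
$$(\hat{\mathbf X}_i+b_iE_iu_i)_j\le X_{ij}+\tau/4\le y_j-3\tau/4.$$
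The rows of $b_iE_i$ have bounded Euclidean norm, and the map $u\mapsto\phi$ is a contraction. Hence $P$ contains the ball of radius $2\tau^2$ around $u$. The third event is thus typical, which completes the proof. $\square$

### 5.7 Proof of Theorem 4

We use the following form of the results of [17]. Let $P\subset[-L,L]^k$ be a polytope containing a known ball of radius $r$. Let $f$ be log-concave on $P$, with $\max f/\min f\le e^b$. Then $\int_Pf$ can be estimated within relative error $\varepsilon$ with probability $1-\delta$, and the normalized density can be sampled within total variation $\varepsilon$. The number of operations and of evaluations of $f$ is polynomial in $k$, the number of constraints, $\log(L/r)$, $b$, $1/\varepsilon$ and $\log(1/\delta)$.

In (3.6), the dimension and the number of constraints are $O(m)$, $r=\tau^2$, and $b=O(mL^2)$. One evaluation of the integrand determines the integral up to a factor $\exp(O(m^2))$. We clip the estimate to this range and take $\delta=\exp(-m^3)$. Its expected relative error is then at most $2\varepsilon$ for large $m$.

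When $\min_jy_j\ge y_*$, $V(\mathbf y)$ is the mean of a nonnegative variable whose second moment is bounded in terms of $\sup_TG$. A bounded number of simulations of $G$ therefore estimates $e^{-V(\mathbf y)}$ with expected relative error at most $\varepsilon$.

It remains to integrate over $\mathbf t$. For a fixed $\mathbf X\in\mathbb R^m\setminus\{0\}$, normalize $t\mapsto\varrho(t)p_t(\mathbf X)$ to a probability density.

- In the Gaussian model, $e^{-2t}\mathbf X'\Sigma^{-1}\mathbf X/2$ is then Gamma with shape $(m+\alpha)/2$. So the density of $t$ is at most $C\sqrt m$.
- In the log-normal model, $t$ is Gaussian with precision $\mathbf 1'\Sigma^{-1}\mathbf 1$. This is at most $\|f\|^2$ for a fixed smooth $f$ of compact support equal to $1$ on $T$. So the density is at most $C$.

Inserting these bounds in (2.1) and using (5.10), we obtain in both models
$$\operatorname{vol}(\mathcal T)\,\underline h(\mathbf y,\pi_0,\mathbf t)\le C\,h(\mathbf y).$$
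In each run, average the left side over $N$ independent uniform points of $\mathcal T$, and add up the runs. The result is unbiased for $\underline h(\mathbf y)$, and its standard deviation is at most $Ch(\mathbf y)/\sqrt N$.

Take $N$ to be a large constant. Let $\hat h(\mathbf y)$ be this estimate, with the integrals and $e^{-V}$ replaced by their independent estimates. Averaging over the randomness of the algorithm only, we have for every input
$$\mathbb E_{\rm alg}\big|\hat h(\mathbf y)-\underline h(\mathbf y)\big|\le6\varepsilon\,h(\mathbf y).\tag{5.11}$$
Proposition 8 now gives the first assertion with $8\varepsilon$ in place of $\varepsilon$.

To produce $\hat{\mathbf R}_m$, choose one of the sampled pairs $(\pi_0,\mathbf t)$ with probability proportional to its contribution to $\hat h$. Sample $u$ from the integrand in (3.6). In each cluster, choose the labels with probabilities proportional to the corresponding terms of $\Phi_c(\phi_c)$. If $\hat h=0$, return any partition.

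Let $\hat p$ be the law of this output given the estimates. Let $\underline h(\mathbf y,\pi)\le h(\mathbf y,\pi)$ be the part of $\underline h(\mathbf y)$ that comes from $\pi$. With exact integrals, exact $V$ and exact sampling, the mean of $\hat h\,\hat p(\pi)$ would be $\underline h(\mathbf y,\pi)$. The approximations change these means by a total of at most $7\varepsilon h(\mathbf y)$. Hence
$$\sum_\pi\big|h(\mathbf y)\,\mathbb E_{\rm alg}\hat p(\pi)-h(\mathbf y,\pi)\big|\le\mathbb E_{\rm alg}|h-\hat h|+7\varepsilon h+(h-\underline h).$$
Dividing by $h$ and taking expectations proves the second assertion, after rescaling $\varepsilon$.

The numbers of runs and of sampled points are bounded. Steps 1 to 3 require $O(m\log m)$ linear programs with a bounded number of equality constraints, and linear algebra in dimension $m$. The ellipsoid method and the integrations take place in dimension $O(m)$. The total cost is thus at most $Cm^{\gamma_0}$ with an absolute exponent $\gamma_0$. $\square$

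### 5.8 Proof of Corollary 5

Choose rational tuning constants measurably in the parameter $\theta$, so that Theorem 4 holds with error $3^{-n}\varepsilon$ and the right side of (5.11) is at most $h$. Return zero while $m$ is too small for (5.11) to apply. Use independent randomness for the $n$ replicates.

Given the sites, let $e_\theta=\int\mathbb E_{\rm alg}|\hat h_\theta-h_\theta|\,d\mathbf y$. Then $e_\theta\le2$ and $\limsup_m\mathbb Ee_\theta\le3^{-n}\varepsilon$. The product of the $n$ likelihoods has mean $L^1$ error at most $(1+e_\theta)^n-1\le3^ne_\theta$.

For nonnegative functions $f$ and $\hat f$, the total variation distance between their normalizations is at most $\int|f-\hat f|/\int f$. Apply this to the two likelihoods, integrated against the prior, and average over the marginal law of the data. The expected distance between the posteriors is then at most the prior mean of $3^n\mathbb Ee_\theta$. The reverse Fatou lemma concludes the proof. $\square$
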